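\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{\bf The Covering Principle: A Short Proof by a Minimal Subcover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The covering principle of Li and Zhou combines multiple tests on overlapping
sub-families of hypotheses into one test that strongly controls the familywise
error rate. This note proves the principle in a few lines from the definition
of strong control, without case analysis. The idea is to cover the event of a
false rejection by as few rejection regions of true hypotheses as possible.
Such a cover never uses a hypothesis together with all of its gatekeepers, so
it lies within a single sub-family. The same argument handles any number of
gate-keeping constraints at once.
\end{abstract}

\section{Introduction}

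A multiple test strongly controls the familywise error rate if its probability
of rejecting a true hypothesis is at most $\alpha$, whichever hypotheses are
true. This can be achieved by dividing $\alpha$ among the hypotheses
\citep{Holm79}, or by letting some hypotheses act as gatekeepers for others
\citep{DT07}. General constructions include closure \citep{Marcus76},
partitioning \citep{FS02} and sequential rejection \citep{GS10}.

\citet{LZ17,LZ18} added the covering principle, which reduces a gate-keeping
problem to smaller multiple testing problems. The simplest earlier proof I know
of is the one in \citet{LZ17}. It starts from a characterization of strong
control by intersection hypotheses \citep{FS02,Sonn08}. It then separates the
intersections that involve every gatekeeper from those that do not, splits the
former again, and proves a probability bound for each of the two main cases.

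The proof given here replaces these cases by one extremal choice. The aim of
that choice is an old one, namely to trace every false rejection to a smaller
set of true hypotheses. \citet{Marcus76} use the intersection of all true
hypotheses for this purpose, \citet{Rosen08} the first true hypothesis in a
sequence, and \citet{Mein08} the maximal true nodes of a tree. The closest
precedent is Case II of \citet{LZ17}, which discards the gated hypotheses when
all gatekeepers are true. In each of these arguments the smaller set is written
down and then shown to account for all errors. Here it is \emph{defined} as a
smallest set that accounts for all errors, and it never has to be identified.
Passing to a minimal subcover is a standard device, and only its use for this
theorem is claimed as new.

Section~\ref{S:cp} states the principle. Section~\ref{S:gate} applies the
argument to problems with several gates, and Section~\ref{S:end} compares it
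with the original one. The proofs are in the Appendix.

\section{The Covering Principle}\label{S:cp}

Let $\{P_\theta:\theta\in\Theta\}$ be a statistical model, let
$N=\{1,\dots,n\}$, and let $H_i\subseteq\Theta$, $i\in N$, be null hypotheses.
A multiple test on $S\subseteq N$ is a family $\phi=\{\phi_i:i\in S\}$ of
$\{0,1\}$-valued statistics, where $\phi_i=1$ means that $H_i$ is rejected. For
$0<\alpha<1$, write $\phi\in\Phi_\alpha(S)$ if $\phi$ strongly controls the
familywise error rate at level $\alpha$, that is, if
\[
P_\theta\bigl(\phi_i=1\text{ for some $i\in S$ with $\theta\in H_i$}\bigr)
\le\alpha\qquad\text{for all }\theta\in\Theta .
\]
The set $S\setminus\{j\}$ is written $S\setminus j$, and an empty minimum
equals $1$.

\begin{theorem}[Covering principle of Li and Zhou]\label{Th1}
Let $I$ and $J$ be disjoint nonempty subsets of $N$. Let
$\phi^I\in\Phi_\alpha(N\setminus I)$, and let
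$\phi^j\in\Phi_\alpha(N\setminus j)$ for each $j\in J$. Put
\begin{equation}\label{psi}
\psi_i=\begin{cases}
\displaystyle\min\Bigl(\min_{j\in J\setminus i}\phi_i^j,\ \phi_i^I\Bigr),
 & i\in N\setminus I,\\[8pt]
\displaystyle\min\Bigl(\min_{j\in J}\phi_i^j,\ \max_{j\in J}\psi_j\Bigr),
 & i\in I.
\end{cases}
\end{equation}
Then $\{\psi_i:i\in N\}\in\Phi_\alpha(N)$.
\end{theorem}

Call $N\setminus I$ and the sets $N\setminus j$, $j\in J$, the
\emph{sub-families}. Formula (\ref{psi}) says that $\psi$ rejects $H_i$ exactly
when two requirements are met:
\begin{itemize}
\item[(a)] the test of every sub-family containing $i$ rejects $H_i$;
\item[(b)] if $i\in I$, then $\psi$ rejects some gatekeeper $H_j$, $j\in J$.
\end{itemize}
The decisions on the gatekeepers are fixed by the first line of (\ref{psi}),
because $J\subseteq N\setminus I$.

The statement differs from that of \citet{LZ17} in two details, neither of
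which weakens it. First, their inner minimum runs over all of $J$, although
$\phi_j^j$ is not defined. That term is omitted here, as it is in their verbal
description of the rule. Second, they assume
$\bigcup_{i\in I}R_i\subseteq\bigcup_{j\in J}R_j$ for some initially given
rejection regions $R_i$. Neither their proof nor the present one uses this
assumption, since (b) builds the required covering into $\psi$.

\section{Applications of the Argument}\label{S:gate}

When there are several constraints, \citet{LZ17} apply Theorem~\ref{Th1}
recursively. A minimal subcover makes the recursion unnecessary.

A \emph{gate} is a pair $(i,K)$ with $i\in N$ and
$\emptyset\ne K\subseteq N\setminus i$. A multiple test $\psi$ on $N$
\emph{obeys} this gate if $\psi_i\le\max_{k\in K}\psi_k$. Given a collection of
gates, call a subset of $N$ \emph{free} if it contains none of the sets
$K\cup\{i\}$.

\begin{theorem}\label{Th2}
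Let $\psi$ obey every gate in a given collection. Then $\psi\in\Phi_\alpha(N)$
if and only if $\{\psi_i:i\in S\}\in\Phi_\alpha(S)$ for every maximal free set
$S$.
\end{theorem}

In particular, one may choose any test in $\Phi_\alpha(S)$ for each maximal
free set $S$. A rule that obeys the gates and satisfies (a) for these
sub-families then belongs to $\Phi_\alpha(N)$.

\medskip
\textbf{Example 1:} The second example of \citet{LZ17} has two chains,
$H_1,H_3,H_5$ and $H_2,H_4,H_6$. A hypothesis may be rejected only if its
predecessors in its chain are rejected. The gates are therefore $(i,\{k\})$,
where $k<i$ and $i-k$ is even. The maximal free sets are the nine pairs made of
one odd and one even index. These are the sub-families that Li and Zhou reach
by repeated decomposition, and Theorem~\ref{Th2} justifies their decision rule
in one step.

\medskip
\textbf{Example 2:} Suppose that $H_5$ may be rejected only if at least three
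of $H_1,\dots,H_4$ are rejected, a constraint of the kind studied by
\citet{XT14}. Three or more of the four are rejected exactly when each pair of
them contains a rejected hypothesis. So the gates are $(5,K)$, where $K$ runs
over the two-element subsets of $\{1,2,3,4\}$. The sub-families to be tested
are $\{1,2,3,4\}$, $\{1,5\}$, $\{2,5\}$, $\{3,5\}$ and $\{4,5\}$.

\section{Closing Remarks}\label{S:end}

The original proof of Theorem~\ref{Th1} is already elementary, and the present
one simplifies it in three ways. First, it works from the definition of strong
control and quotes no result. Second, it treats all $|J|+1$ sub-family tests
alike, so one probability bound suffices. Third, the equality between the whole
error event and the error event of the smaller set, which takes up much of the
original Case II, now holds by construction. The argument also explains the
choice of sub-families: they are exactly the maximal sets that do not contain a
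member of $I$ together with all of $J$.

\section{Appendix}

\subsection*{Proof of Theorem 1}

Fix $\theta$, and let $T=\{i\in N:\theta\in H_i\}$ and $A_i=\{\psi_i=1\}$.
Choose a smallest set $M\subseteq T$ with
$\bigcup_{i\in M}A_i=\bigcup_{i\in T}A_i$. This is an equality of subsets of
the sample space, so $M$ does not depend on the data.

The set $M$ cannot contain an index $i\in I$ together with all of $J$, since by
(b) the region $A_i$ could then be dropped. That is, $M$ lies in one of the
sub-families $N\setminus I$ and $N\setminus j$, $j\in J$. If $\phi$ is the
given test of that sub-family, then
\[
P_\theta\Bigl(\bigcup_{i\in T}A_i\Bigr)
=P_\theta\Bigl(\bigcup_{i\in M}A_i\Bigr)
\le P_\theta\bigl(\phi_i=1\text{ for some }i\in M\bigr)\le\alpha ,
\]
by (a) and because every $H_i$, $i\in M$, is true. \hfill$\square$

\subsection*{Proof of Theorem 2}

Necessity holds because a false rejection in $S$ is a false rejection in $N$.
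For sufficiency, fix $\theta$ and define $T$, $A_i$ and $M$ as above. If $M$
contained $K\cup\{i\}$ for some gate $(i,K)$, then $A_i$ could be dropped. So
$M$ is free and lies in a maximal free set $S$. Since $M\subseteq T\cap S$, the
assumption on $S$ gives
$P_\theta(\bigcup_{i\in T}A_i)=P_\theta(\bigcup_{i\in M}A_i)\le\alpha$.
\hfill$\square$

\end{document}
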